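\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\unit}{\langle\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\eq}{\approx_?}
\newcommand{\fr}{\mathbin{\#}}
\newcommand{\Slide}{\mathsf{Slide}}
\newcommand{\Arc}{\mathsf{Arc}}

\title{Equivariant E-Unification: Decidable for Commutativity,
Undecidable for Every Non-trivial Variety of Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equivariant E-Unification}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Equivariant unification extends nominal unification with unknown
permutations of atoms, and is decidable in the absence of equational
axioms. We study it modulo a first-order theory $E$, for terms with
pairs and problems with freshness constraints. It remains decidable
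modulo commutativity. It is undecidable whenever $E$ has an associative
operation that, in some model, is a monoid without a right zero. This
covers A, AC, ACI, exclusive or, Boolean algebras, and all non-trivial
varieties of monoids, groups, rings and lattices. One equation
$P\cdot s\eq t$ under a fixed freshness context suffices, provided that
$s$ and $t$ may share variables. We obtain complete decidability
classifications for a binary operator subject to any choice of
associativity, commutativity, idempotence, unit and zero, and for every
finite set of Boolean connectives.
\end{abstract}

\section{Introduction}

Solving equations between terms is the basic step of logic programming,
completion and type inference. For languages with binders, the nominal
approach~\cite{Pitts13} keeps this step close to the first-order case.
Terms contain \emph{atoms}, which can be abstracted and permuted, and
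side conditions are written as \emph{freshness constraints} $a\fr X$.
Nominal unification~\cite{UPG04} solves such problems when all
permutations are given. Since nominal logic is invariant under renaming
of atoms, one is also led to problems in which permutations are unknown.
The simplest asks whether two terms $s$ and $t$ can be instantiated so
that the second is a renaming of the first, and is written
$P\cdot s\eq t$. Problems with permutation variables $P$ are called
\emph{equivariant unification} problems. Cheney proved them
decidable~\cite{Cheney10}.

Equational axioms change the way in which permutations act on terms.
Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and
Nantes-Sobrinho~\cite{ACFN17} showed that, with a commutative operator,
a fixpoint equation $\pi\cdot X\eq X$ can have solutions that record a
whole cycle of $\pi$, such as $a*b$ for $(a\,b)$. Their pseudo-cycles
give such solutions when the length of the cycle is a power of two. They
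left other theories for future work. Their observation raises a question
about equivariant unification: if terms can record cycles and the
permutation is unknown, can equations do arithmetic on its cycles? We
show that they can for the usual associative theories, whereas
commutativity alone preserves decidability.

\smallskip\noindent\textbf{Contributions:}
As in~\cite{ACFN17}, terms may contain pairs and problems may contain
freshness constraints. Our main result is Theorem~\ref{th:undec}, which
gives a general condition on $E$ under which equivariant $E$-unification
is undecidable. The condition holds if some binary term $x*y$ is
associative modulo $E$ and is, in some model of $E$, a monoid operation
without a right zero. It therefore holds for A, AC, ACU, ACI, exclusive
or, Abelian groups and Boolean algebras, all of which have decidable
first-order unification~\cite{BS01}. Undecidability arises already for a
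single equation $P\cdot s\eq t$, with a fixed freshness context and a
fixed set of variables, where $s$ and $t$ contain neither binders nor
permutations. The proof needs $s$ and $t$ to share variables
(Remark~\ref{rem:disjoint}).

Theorem~\ref{th:dec} gives a decision procedure under a second general
condition. It applies to commutativity, to theories with finite variants
modulo commutativity, and to several associative theories with an
absorbing constant.

We do not claim that every theory meets one of the two conditions. They
do settle two standard families completely. For a binary operator
subject to any choice of associativity, commutativity, idempotence, unit
and zero, the problem is undecidable exactly when associativity is
chosen and zero is not (Theorem~\ref{th:five}). Theorem~\ref{th:post}
gives the corresponding classification for every finite set of Boolean
connectives.

\smallskip\noindent\textbf{Related work:}
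Equivariant unification without axioms was studied by
Cheney~\cite{Cheney10}, Lakin~\cite{Lakin11}, and Aoto and
Kikuchi~\cite{AK16}; the case $E=\emptyset$ of Theorem~\ref{th:dec} is
Cheney's. With given permutations, nominal C-unification was developed
in~\cite{ACFN17,AFN20,CFN25}, nominal AC-matching in~\cite{AFSKN23}, and
nominal narrowing modulo axioms in~\cite{FNS25}. The related
AC-unification of higher-order patterns is decidable~\cite{BC97}, and so
are word equations twisted by a given finite group of permutations of
the letters~\cite{DE17}. We know of no earlier decidability or
undecidability result for equivariant unification modulo axioms.

The closest negative result is Narendran's theorem that linear equations
over $\mathbb N[x]$, and hence unification modulo ACU with a
homomorphism, are undecidable~\cite{Nar96}. Read modulo AC, our basic
equation is the one by which he defines the powers of $x$. His proof
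goes on to count multiplicities, and does not extend to exclusive or,
Abelian groups or ACUI: with a homomorphism, unification with constants
is decidable in all three~\cite{GNW00,Baa93,BN01}. Our proof does not
count. It uses freshness, and the fact that a permutation passes through
pairs. The way we obtain squares is a variant of the classical
definition of multiplication from the least common multiple of
consecutive integers (see~\cite{Rob49}). The decision procedure follows
the familiar idea of erasing the parts of a solution that the problem
does not inspect, as in~\cite{RT03}.

\smallskip\noindent\textbf{Organisation:}
Section~\ref{sec:back} fixes the syntax and semantics.
Section~\ref{sec:dec} gives the decision procedure and
Section~\ref{sec:undec} the undecidability proof.
Section~\ref{sec:class} applies both to concrete theories, and
Section~\ref{sec:concl} lists open questions.

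\section{Background}\label{sec:back}

Fix disjoint countably infinite sets of atoms $\A=\{a,b,\dots\}$,
variables $X,Y,\dots$ and permutation variables $P,Q,\dots$. Atoms with
different names in a problem are different. A \emph{permutation} is a
bijection of $\A$ that moves finitely many atoms.

Throughout, $\Sigma$ is a finite first-order signature and $E$ is a set
of $\Sigma$-identities that is \emph{consistent}, that is, has a model
with at least two elements. The standard axioms for a binary operator
are:
\[
\begin{array}{c}
\mathrm A:\ (x*y)*z=x*(y*z)\qquad \mathrm C:\ x*y=y*x\qquad
\mathrm I:\ x*x=x\\[1mm]
\mathrm U:\ 1*x=x=x*1\qquad \mathrm Z:\ 0*x=0=x*0.
\end{array}
\]
\emph{Terms} are given by the following grammar, where $f\in\Sigma$:
\[
s,t ::= \unit \mid a \mid \pair st \mid [a]t \mid f(t_1,\dots,t_r)
\mid X \mid (a\,b)\cdot t \mid P\cdot t \mid P^{-1}\cdot t .
\]
A term is \emph{ground} if it uses only the first five constructs. A
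permutation acts on a ground term by renaming all its atoms.

We use basic facts about nominal sets~\cite{Pitts13}. Each element $x$
of a nominal set has a least finite support $\supp(x)$. Permutations
that agree on $\supp(x)$ agree on $x$, and
$\supp(\pi\cdot x)=\pi\cdot\supp(x)$. A map $h$ is \emph{equivariant} if
it commutes with permutations, and then $\supp(h(x))\subseteq\supp(x)$.
For a nominal set $D$, the nominal set $[\A]D$ consists of the
abstractions $[a]x$ with $x\in D$, where $[a]x=[b]y$ iff
$(a\,c)\cdot x=(b\,c)\cdot y$ for a new atom $c$.

\subsection{Ground terms modulo $\alpha$ and $E$}

\begin{definition}[Ground algebra]
$\T$ is the nominal set of ground terms modulo the least congruence that
contains $\alpha$-equivalence and all ground instances of $E$. For
$x\in\T$, we write $a\fr x$ if $a\notin\supp(x)$.
\end{definition}

Equivalently, $a\fr x$ holds if $a$ is not free in some representative
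of $x$.

Let $F(V)$ be the free $E$-algebra on a non-empty set $V$. By
consistency, $V\subseteq F(V)$. If $V\subseteq V'$ then
$F(V)\subseteq F(V')$, and if $V$ is a nominal set then so is $F(V)$.
Define an increasing chain of nominal sets by
\[
L_0=\A\uplus\{\unit\},\qquad
L_{i+1}=L_0\uplus\bigl(F(L_i)\times F(L_i)\bigr)\uplus[\A]F(L_i),
\]
and let $L$ be its union. The elements of $L$ are called \emph{letters}.
The \emph{level} of a letter is the least $i$ such that it lies in
$L_i$. Permutations preserve levels. The next lemma is the usual
layered description of a term algebra with free constructors.

\begin{lemma}[Letters]\label{lem:letters}
Evaluation of ground terms in $F(L)$ induces an equivariant isomorphism
from $\T$ to $F(L)$.
\end{lemma}
\begin{proof}
Since $F(L)=\bigcup_iF(L_i)$, we have
$L=L_0\uplus F(L)^2\uplus[\A]F(L)$. So each ground term has an evident
value in $F(L)$. Evaluation is equivariant and respects $\alpha$ and
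$E$, so it induces $\mathit{ev}:\T\to F(L)$.

Conversely, define equivariant homomorphisms $r:F(L_i)\to\T$ by
induction on $i$, sending the generators $a$, $\unit$, $\pair xy$,
$[a]x$ to $a$, $\unit$, $\pair{r(x)}{r(y)}$, $[a]r(x)$. The last clause
is well defined. If $[a]x=[b]y$, choose a new $c$ that does not occur in
given representatives of $r(x)$ and $r(y)$. Then
$[a]r(x)=[c]((a\,c)\cdot r(x))=[c]((b\,c)\cdot r(y))=[b]r(y)$ in $\T$.
Now $r\circ\mathit{ev}$ is the identity by induction on terms, and
$\mathit{ev}\circ r$ is the identity by induction on $i$. \qed
\end{proof}

From now on we identify $\T$ with $F(L)$. In particular, pairing is
injective, $\supp(\pair xy)=\supp(x)\cup\supp(y)$, and every map from
$L$ to a model of $E$ extends uniquely to a $\Sigma$-homomorphism on
$\T$.

\begin{lemma}[Ground constraints]\label{lem:ground}
If the word problem of $E$ is decidable, then so are equality and
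freshness in $\T$.
\end{lemma}
\begin{proof}
To compare two ground terms, sort their maximal subterms not rooted in
$\Sigma$ into equality classes, replace each class by a generator, and
solve the word problem. By Lemma~\ref{lem:letters}, the sorting needs
only comparisons of terms with a smaller nesting depth of pairs and
abstractions. Finally, $a\fr x$ iff $(a\,c)\cdot x=x$ for a new $c$.
\qed
\end{proof}

\begin{definition}[Unification problem and solution]
An \emph{equivariant $E$-unification problem} is a pair
$\pair\nabla\Gamma$. The \emph{freshness context} $\nabla$ is a finite
set of constraints $a\fr X$, and $\Gamma$ is a finite set of equations
$s\eq t$. A \emph{solution} is a map $\sigma$ from variables to $\T$ and
from permutation variables to permutations under which all these
constraints and equations hold in $\T$.
\end{definition}

We often write a problem as one set of constraints. Equivariant
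$E$-unification is called \emph{decidable} if the existence of a
solution is decidable.

\begin{remark}
A constraint $a\fr t$ is expressed by $X\eq t$ and $a\fr X$ with $X$
new. Ground solutions are enough, because any variables left in a
solution can be replaced by $\unit$. Cheney also allows name variables,
and name expressions such as $P\cdot a$ inside swappings, binders and
freshness constraints. These do not affect decidability: up to renaming
there are finitely many ways of assigning an atom to each name
expression, and each choice can be recorded by equations in our syntax.
\end{remark}

\begin{example}\label{ex:first}
Consider $\{P\cdot a\eq b,\ a*(P\cdot Z)\eq Z*c\}$. Modulo C there is no
solution, since the second equation forces $Z=a$ and $P\cdot a=c$.
Modulo A there is a solution for each $n$: take the cycle
$(a\ b\ d_1\cdots d_n\ c)$ for $P$, and $a*b*d_1*\dots*d_n$ for $Z$.
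Thus $Z$ lists an arc of the cycle, and this arc can have any length.
\end{example}

\section{A decision procedure for equivariant E-unification}
\label{sec:dec}

The procedure searches for a solution of bounded size. To obtain the
bound we shrink a given solution by an equivariant map, so that
equations $X\eq P\cdot Y$ are preserved whatever the value of $P$. Such
a map exists under a purely first-order condition on $E$.

Let $V$ be a countably infinite set of generators and $\bullet$ a
further generator. A \emph{fact} is a true equality
$y_0=f(y_1,\dots,y_r)$ with $f\in\Sigma$ and $y_i\in F(V)$.

\begin{definition}[Truncatable theory]
$E$ is \emph{truncatable} if there is a computable function $N$ such
that, for every set of at most $n$ facts, some map
$\eta:F(V)\to F(V\cup\{\bullet\})$ satisfies the following conditions.
\begin{description}
\item[(T1)] $\eta$ fixes each element of $V$, and commutes with every
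bijection of $V$ (extended to fix $\bullet$).
\item[(T2)] $\eta(y_0)=f(\eta(y_1),\dots,\eta(y_r))$ for each of the
given facts.
\item[(T3)] If $\emptyset\ne V_0\subseteq V$ and $y\in F(V_0)$, then
$\eta(y)$ is denoted by a term of size at most $N(n)$ over
$V_0\cup\{\bullet\}$.
\end{description}
\end{definition}

The next theorem is proved by applying $\eta$ in every layer of a
solution.

\begin{theorem}[Decidability]\label{th:dec}
If $E$ is truncatable and has a decidable word problem, then equivariant
$E$-unification is decidable.
\end{theorem}
\begin{proof}
By naming subterms, we may assume that each equation is $X\eq t$ with
$t$ one of
\[
\unit,\quad a,\quad \pair YZ,\quad [a]Y,\quad f(Y_1,\dots,Y_r),\quad
(a\,b)\cdot Y,\quad P\cdot Y.
\]
Here $X\eq P^{-1}\cdot Y$ has been rewritten as $Y\eq P\cdot X$. Let $n$
bound the number of variables and of equations, and let $\sigma$ be a
solution. Take $V=L$, and choose $\eta$ for the facts that $\sigma$
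makes of the equations $X\eq f(Y_1,\dots,Y_r)$. Call a letter
\emph{relevant} if it equals $\pi\cdot\sigma(X)$ for some permutation
$\pi$ and some variable $X$ of the problem.

\emph{The shrinking map.} We define $\kappa:L\cup\{\bullet\}\to\T$ and
$h:\T\to\T$ together. Put $h(x)=\hat\kappa(\eta(x))$, where $\hat\kappa$
is the homomorphism extending $\kappa$. Let $\kappa$ send $\bullet$ and
all irrelevant letters to $\unit$. On relevant letters, put
\[
\kappa(\unit)=\unit,\quad \kappa(a)=a,\quad
\kappa(\pair xy)=\pair{h(x)}{h(y)},\quad \kappa([a]x)=[a]h(x).
\]
This is a recursion on levels. By (T3), $\kappa$ on $L_i$ determines $h$
on $F(L_i)$, which determines $\kappa$ on $L_{i+1}$. By the same
induction and (T1), both maps are equivariant, which also makes the
clause for abstractions well defined.

Replace each $\sigma(X)$ by $h(\sigma(X))$, keeping the permutations.
The result is again a solution. Equations of the first four kinds hold
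because $\sigma(X)$ is then a relevant letter, and $h$ agrees with
$\kappa$ on letters. Those of the fifth kind hold by (T2). The remaining
equations and the freshness constraints hold by equivariance.

\emph{The bound.} Relevant letters have at most $n$ different levels,
say $l_1<\dots<l_q$. Put $l_{q+1}=\infty$, $\beta_0=1$ and
$\beta_d=2N(n)\beta_{d-1}+2$. We claim that, if the letter $\ell$ has
level below $l_{d+1}$, then $\kappa(\ell)$ has a representative of size
at most $\beta_d$. In the induction on $d$, the only case to check is a
relevant pair or abstraction of level $l_d$. Its arguments lie in
$F(L_{l_d-1})$, so by (T3) their images under $h$ have representatives
of size at most $N(n)\beta_{d-1}$. The claim follows, and each
$h(\sigma(X))$ has a representative of size at most $N(n)\beta_n$.

Let $S$ be the set of atoms in these representatives and in the problem.
Its size is computably bounded. The value of $P$ matters only on the
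supports of the $h(\sigma(Y))$ for which there is an equation
$X\eq P\cdot Y$, and it maps these subsets of $S$ into $S$. So it can be
replaced by a permutation of $S$. Up to renaming the atoms outside the
problem, finitely many candidate solutions remain. They can be listed,
and each can be checked by Lemma~\ref{lem:ground}. \qed
\end{proof}

We give two families of truncatable theories. Say that $E$ has
\emph{finite variants modulo C} if the following two conditions hold.
\begin{itemize}
\item $E$ is presented by commutativity axioms for some symbols
(possibly none) and a finite rewrite system that is convergent modulo
these axioms.
\item There is a finite set of consequences $t_0=f(t_1,\dots,t_r)$ of
$E$ such that, for every fact $y_0=f(y_1,\dots,y_r)$, the normal forms
of $y_0,\dots,y_r$ are, up to commutativity, $t_0\theta,\dots,t_r\theta$
for one of these identities and some substitution $\theta$.
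\end{itemize}
The second condition is the finite variant property~\cite{CD05,ESM12}
for the terms $f(x_1,\dots,x_r)$. Any combination of free and
commutative symbols qualifies, with the empty rewrite system.

\begin{lemma}[Finite variants]\label{lem:fvp}
A theory with finite variants modulo C is truncatable and has a
decidable word problem.
\end{lemma}
\begin{proof}
Convergence decides the word problem. For each of the $n$ given facts,
choose an identity and a substitution $\theta$ as above, and collect the
elements $t\theta$ for all subterms $t$ of $t_0,\dots,t_r$. Each such
term $t\theta$ is in normal form. Let $O$ be the union of their orbits
under the bijections of $V$. It consists of at most $cn$ orbits, where
$c$ depends only on $E$.

Let $\eta$ fix $V$ and send elements outside $O\cup V$ to $\bullet$. If
$y\in O$ has normal form $g(z_1,\dots,z_p)$, put
$\eta(y)=g(\eta(z_1),\dots,\eta(z_p))$. Normal forms are unique up to
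commutativity, so this is well defined, and (T1) holds.

For each collected subterm $t$, induction shows that $\eta(t\theta)$ is
the value of $t$ under $\eta\circ\theta$. Since
$t_0=f(t_1,\dots,t_r)$ follows from $E$, we get (T2). The size of a
normal form is constant on an orbit and decreases along the recursion,
so the recursion has depth at most $cn+1$. Rewriting introduces no new
generators. This gives (T3). \qed
\end{proof}

\begin{corollary}[Commutativity]
Equivariant unification with free and commutative function symbols is
decidable.
\end{corollary}

In the second family, large elements can be replaced by an absorbing
constant.

\begin{lemma}[Absorbing constant]\label{lem:zero}
Let $\Sigma$ be $\{*,0\}$ or $\{*,0,1\}$, and let $E$ imply
$\mathrm A$ and $\mathrm Z$. Then $E$ is truncatable in each of the
following cases:
\begin{enumerate}
\item $E$ is $\mathrm{AZ}$, $\mathrm{ACZ}$, $\mathrm{AUZ}$ or
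$\mathrm{ACUZ}$;
\item $E$ has a decidable word problem and its finitely generated free
algebras are finite.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\ne0$ in $F(V)$, let $\mu(y)$ count the generators in a term
denoting $y$: with repetitions in case~1, and without repetitions in
case~2. This does not depend on the term. In case~1 that is clear. In
case~2, a term for $y\neq0$ depends on each of its generators, since
replacing that generator by $0$ gives $0$. If $y*z\ne0$, then $y,z\ne0$
and
\[
\max(\mu(y),\mu(z))\le\mu(y*z)\le\mu(y)+\mu(z).
\]
The given facts mention at most $3n$ elements. Hence, for some
$K\in\{2^0,\dots,2^{3n}\}$, none of them has its $\mu$-value in the
interval $(K,2K]$. Put $\eta(y)=y$ if $y\ne0$ and $\mu(y)\le K$, and
$\eta(y)=0$ otherwise. Then (T1) holds, and constants are fixed.

Consider a given fact $x=y*z$. If $x=0$, then $\eta(y)*\eta(z)$ is $y*z$
or has a factor $0$, so it is $0$. Suppose that $x\ne0$. If
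$\mu(y),\mu(z)\le K$, then $\mu(x)\le2K$, so $\mu(x)\le K$ and $\eta$
fixes all three elements. Otherwise $\mu(x)>K$, and both $\eta(x)$ and
$\eta(y)*\eta(z)$ are $0$. This proves (T2).

Condition (T3) is immediate in case~1. In case~2, the free algebras on
at most $2^{3n}$ generators can be computed, which bounds the size of a
shortest term for each of their elements. \qed
\end{proof}

\section{Arc equations and undecidability}\label{sec:undec}

The solutions modulo A in Example~\ref{ex:first} come from the identity
\[
x_0*(x_1*\dots*x_n)=(x_0*\dots*x_{n-1})*x_n .
\]
It says that a window of any length can be moved by one place, using
operations of fixed size. We isolate this property. Below,
$\bar x,\bar x',\bar x_i$ are $k$-tuples of first-order variables, for a
fixed $k\ge1$.

\begin{definition}[Sliding theory]\label{def:sliding}
$E$ is \emph{sliding} if there are $\Sigma$-terms
$\lambda(\bar x,z,\bar x')$, $\rho(z,\bar x')$ and
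$w_n(\bar x_1,\dots,\bar x_n)$ for $n\ge1$, which may also contain
variables from a fixed finite list of \emph{parameters} $y_1,y_2,\dots$,
such that:
\begin{description}
\item[(S1)] For all $n\ge1$, $E$ implies
\[
\lambda(\bar x_0,w_n(\bar x_1,\dots,\bar x_n),\bar x_n)
=\rho(w_n(\bar x_0,\dots,\bar x_{n-1}),\bar x_n).
\]
\item[(S2)] There are a model $M$ of $E$, values in $M$ for the
parameters, and $\bar e\in M^k$ such that, for every $z\in M$,
\[
\lambda(\bar e,z,\bar e)=z=\rho(z,\bar e)
\quad\text{and}\quad
\lambda(\bar d,z,\bar e)\ne z\ \text{ for some }\bar d\in M^k.
\]
\end{description}
\end{definition}

A \emph{right zero} of a monoid is an element $z$ with $x*z=z$ for all
$x$.

\begin{lemma}[Associative operations]\label{lem:assoc}
Suppose that a binary term $x*y$ is associative modulo $E$, and that in
some model of $E$ it is a monoid operation without a right zero. Then
$E$ is sliding.
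\end{lemma}
\begin{proof}
Take $k=1$, $\lambda=x*z$, $\rho=z*x'$ and $w_n=x_1*\dots*x_n$, and let
$e$ be the identity of the monoid. \qed
\end{proof}

For the rest of this section $E$ is sliding. Define tags by
$\underline 0=\unit$ and $\underline{i+1}=\pair{\underline i}{\unit}$.
They are distinct in $\T$ and contain no atoms. For a term or element
$u$, put
$\widehat u=(\pair{\underline 1}u,\dots,\pair{\underline k}u)$. When
$\lambda$, $\rho$ and $w_n$ are applied to nominal terms, the parameter
$y_j$ stands for $\pair{\underline{k+j}}{\unit}$.

\begin{definition}[Sliding equation]
For terms $u,v,Z,Z'$, the equation $\Slide(u,v;Z,Z')$ is
$\lambda(\widehat u,Z',\widehat v)\eq\rho(Z,\widehat v)$.
\end{definition}

We use this equation when $Z'=g\cdot Z$ for a permutation $g$. It is
then a fixpoint equation with a correction at each end. The next two
lemmas show that it describes an arc from $u$ to $v$ in an orbit of $g$.

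\begin{lemma}[Arcs give solutions]\label{lem:arcsol}
Let $u\in\T$, let $g$ be a permutation and let $j\ge1$. Put
\[
Z=\omega(u,g,j):=
w_j(\widehat u,\widehat{g\cdot u},\dots,\widehat{g^{j-1}\cdot u}).
\]
Then $\Slide(u,g^j\cdot u;Z,g\cdot Z)$ holds, and
$\supp(Z)\subseteq\bigcup_{0\le i<j}\supp(g^i\cdot u)$.
\end{lemma}
\begin{proof}
Tags and parameters contain no atoms. This gives the inclusion, and also
$g\cdot Z=w_j(\widehat{g\cdot u},\dots,\widehat{g^j\cdot u})$. Now apply
(S1). \qed
\end{proof}

Other solutions need not have this shape. To analyse them, we evaluate
them in $M$ under assignments that are neutral at all positions but one.

\begin{lemma}[Solutions give arcs]\label{lem:solarc}
Let $u,v,Z\in\T$ and let $g$ be a permutation. Suppose that
$\Slide(u,v;Z,g\cdot Z)$ holds and that
$\supp(g^{-1}\cdot u)\not\subseteq\supp(Z)$. Then there is $j\ge0$ such
that $v=g^j\cdot u$ and $\supp(g^i\cdot u)\subseteq\supp(Z)$ for all
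$0\le i<j$.
\end{lemma}
\begin{proof}
If $u=v$, take $j=0$. So assume $u\ne v$.

By Lemma~\ref{lem:letters} there is a homomorphism $\nu:\T\to M$ that
sends $\widehat p$ to $\bar e$ for every $p\in\T$, the parameter letters
to their values from (S2), and all other letters to $e_1$. Put
$z=\nu(Z)$, and choose $\bar d$ with
$z':=\lambda(\bar d,z,\bar e)\ne z$. For $p\in\T$, let $\nu_p$ be
defined on letters like $\nu$, except that it sends $\widehat p$ to
$\bar d$. For every permutation $\pi$ and every $x\in\T$,
\begin{equation}\label{eq:nu}
\nu_{\pi\cdot p}(\pi\cdot x)=\nu_p(x),
\end{equation}
because both sides are homomorphisms in $x$ that agree on letters. Put
$\varphi(p)=\nu_p(Z)$ and $D=\{p\in\T\mid\varphi(p)\ne z\}$.

We first show that $\supp(p)\subseteq\supp(Z)$ for all $p\in D$. The set
$D$ is finite, since $Z$ is generated by finitely many letters.
By~\eqref{eq:nu}, it is preserved by every permutation that fixes $Z$.
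Suppose $a\in\supp(p)\setminus\supp(Z)$. Then $(a\,c)\cdot p\in D$ for
all $c\notin\supp(p)\cup\supp(Z)$. These infinitely many elements have
different supports, a contradiction. In particular, the hypothesis gives
$\varphi(g^{-1}\cdot u)=z$.

Now apply $\nu_p$ to the sliding equation. By~\eqref{eq:nu},
$\nu_p(g\cdot Z)=\varphi(g^{-1}\cdot p)$. Using (S2), we obtain
\[
\varphi(u)=\lambda(\bar d,\varphi(g^{-1}\cdot u),\bar e)=z',
\qquad
\varphi(p)=\varphi(g^{-1}\cdot p)\ \text{ for }p\notin\{u,v\}.
\]
The orbit of $u$ under $g$ is finite. If it did not contain $v$, then
$\varphi$ would equal $z'$ on all of it, contradicting
$\varphi(g^{-1}\cdot u)=z$. So let $j$ be least with $g^j\cdot u=v$. For
$i<j$ we have $\varphi(g^i\cdot u)=z'$, and hence $g^i\cdot u\in D$.
\qed
\end{proof}

\paragraph{Encoding arithmetic.}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, every
recursively enumerable set $K$ of positive integers is the projection on
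the first coordinate of the positive solutions of a polynomial equation.
Write the equation with non-negative coefficients on both sides, name
all intermediate values, and express $z=xy$ by $(x+y)^2=x^2+y^2+z+z$.
This gives a finite system $S$ of equations of the forms $x=1$, $x+y=w$
and $x^2=w$, such that $q\in K$ iff $S_q:=S\cup\{x_1=q\}$ has a solution
in positive integers. Fix such an $S$ for a non-recursive $K$.

We use one permutation variable $P$ and distinct atoms $o,a_0,\dots,a_q$,
and write $a$ for $a_0$. The number $x$ will be represented by the atom
$P^x\cdot a$. The atom $o$ closes the cycle through $a$, and its
freshness will prevent a computation from wrapping around that cycle.
Put
\[
\Arc(u,v;Z)=\{\Slide(u,v;Z,P\cdot Z),\ o\fr Z\}.
\]
The problem $\mathcal P_q$ consists of the constraints in
Fig.~\ref{fig:enc}. Each unknown $x,y,w$ of $S_q$ has its own variable
$X,Y,W$. The variables $Z,Z_1,Z_2,U,U'$ and the atom $b$ are new for
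each unknown or equation translated.

\begin{figure}[ht]
\[
\boxed{
\begin{array}{l@{\qquad}l@{\quad}r}
\text{once} & P\cdot o\eq a_0,\quad P\cdot a_i\eq a_{i+1}\ \ (0\le i<q)
 & \\[1.5mm]
\text{unknown }x & \Arc(a,X;Z),\quad a\fr X & \mathbf{(num)}\\[1.5mm]
x=c\ \ (c=1,q) & X\eq a_c & \mathbf{(const)}\\[1.5mm]
x+y=w & \Arc(\pair aY,\pair XW;Z) & \mathbf{(add)}\\[1.5mm]
x^2=w & \Arc(\pair a{P\cdot b},\pair Xb;Z_1),\quad b\fr Z_1
 & \mathbf{(sq1)}\\[.5mm]
 & \Arc(\pair aU,\pair X{U'};Z_2) & \mathbf{(sq2)}\\[.5mm]
 & \Slide(\pair a{P^{-1}\cdot b},\pair Wb;U,U'),\quad b\fr U
 & \mathbf{(sq3)}
\end{array}}
\]
\caption{The problem $\mathcal P_q$}\label{fig:enc}
\end{figure}

The three squaring constraints work as follows. The first gives $b$ a
cycle of length $x+1$. The second says that $U'=P^x\cdot U$, although
the exponent $x$ is unknown. The third then describes an arc of $P^x$,
and the cycle of $b$ stops this arc after exactly $x$ steps.

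\begin{lemma}[Soundness of the encoding]\label{lem:sound}
If $\mathcal P_q$ has a solution, then $S_q$ has a solution in positive
integers.
\end{lemma}
\begin{proof}
Let $\pi$ be the value of $P$, and identify the other variables with
their values. Put $a_i=\pi^i\cdot a$ for all $i\ge0$, which agrees with
the named atoms. Let $m$ be the length of the cycle through $a$. Then
$a_{m-1}=o$ and $q<m-1$.

In each constraint $\Arc(u,v;Z)$ of Fig.~\ref{fig:enc}, $u$ is $a$ or a
pair with first component $a$. So $o\in\supp(\pi^{-1}\cdot u)$, whereas
$o\fr Z$. Lemma~\ref{lem:solarc} gives $j\ge0$ with
\begin{equation}\label{eq:arc}
v=\pi^j\cdot u,\qquad
\supp(\pi^i\cdot u)\subseteq\supp(Z)\not\ni o\quad(0\le i<j).
\end{equation}
As $a_i\ne o$ for all $i<j$, we have $j\le m-1$.

For (num), this and $a\fr X$ show that $X=a_x$ for a unique $x$ with
$1\le x\le m-1$. We claim that these numbers solve $S_q$. The equations
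$x=c$ hold by (const). In (add), (sq1) and (sq2), comparing first
components gives $a_j=a_x$, so $j=x$.

For (add), \eqref{eq:arc} gives $W=a_{y+x}$ and $a_{y+i}\ne o$ for
$0\le i<x$. Since $y\le m-1$, it follows that $x+y\le m-1$. Hence
$w=x+y$.

For (sq1), \eqref{eq:arc} and $b\fr Z_1$ give $\pi^{x+1}\cdot b=b$ and
$\pi^{i+1}\cdot b\ne b$ for $0\le i<x$. So the cycle through $b$ has
length $x+1$. Since $rx-1\equiv-(r+1)$ modulo $x+1$,
\begin{equation}\label{eq:clock}
\pi^{rx-1}\cdot b=b\quad\text{iff}\quad r\equiv x\pmod{x+1}.
\end{equation}
For (sq2), \eqref{eq:arc} gives
\begin{equation}\label{eq:power}
U'=\pi^x\cdot U,\qquad o\fr\pi^i\cdot U\quad(0\le i<x).
\end{equation}
Thus (sq3) is $\Slide(u,\pair Wb;U,g\cdot U)$ with $g=\pi^x$ and
$u=\pair a{\pi^{-1}\cdot b}$. The second component of $g^{-1}\cdot u$ is
$b$, and $b\fr U$, so Lemma~\ref{lem:solarc} applies. It gives $j\ge0$
with $W=a_{jx}$ and $\pi^{jx-1}\cdot b=b$, such that $a_{rx}$ and
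$\pi^{rx-1}\cdot b$ lie in $\supp(U)$ for $0\le r<j$.
By~\eqref{eq:clock}, $j\ge x$. If $j>x$, then taking $r=x$ would put $b$
in $\supp(U)$. So $j=x$ and $W=a_{x^2}$.

Finally, \eqref{eq:power} shows that $a_{rx+i}\ne o$ for all
$0\le r,i<x$. These indices cover $0,\dots,x^2-1$, so $x^2\le m-1$.
Hence $w=x^2$. \qed
\end{proof}

\begin{lemma}[Completeness of the encoding]\label{lem:complete}
If $S_q$ has a solution in positive integers, then $\mathcal P_q$ has a
solution.
\end{lemma}
\begin{proof}
Choose $m$ such that $m-1$ exceeds all values in the solution. Let $\pi$
consist of a cycle $(a_0\ a_1\cdots a_{m-1})$ with $a_{m-1}=o$ and, for
each equation $x^2=w$, a cycle of length $x+1$ through its atom $b$. New
atoms are used to fill the cycles and keep them disjoint. Assign $\pi$
to $P$ and $a_x$ to $X$.

For each equation $x^2=w$, put
$U=\omega(\pair a{\pi^{-1}\cdot b},\pi^x,x)$ and $U'=\pi^x\cdot U$. By
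Lemma~\ref{lem:arcsol} and~\eqref{eq:clock}, the equation in (sq3) holds
and $b\fr U$. The only atoms of the first cycle that can lie in
$\supp(U)$ are the $a_{rx}$ with $r<x$.

In every constraint $\Arc(u,v;Z)$ we now have $v=\pi^x\cdot u$. Put
$Z=\omega(u,\pi,x)$. The equation holds by Lemma~\ref{lem:arcsol}. The
atoms $a_i$ in $\supp(Z)$ have $i<x$ in (num) and (sq1), $i<x+y$ in
(add), and $i<x^2$ in (sq2). Hence $o\fr Z$. In (sq1), the other atoms
of the support are among $\pi\cdot b,\dots,\pi^x\cdot b$, so
$b\fr Z_1$. The remaining constraints are immediate. \qed
\end{proof}

\begin{example}
Take $x=2$, let $*$ be associative, and omit the tags. The cycle of $b$
is $(b\ b_1\ b_2)$. Then $U=\pair{a_0}{b_2}*\pair{a_2}{b_1}$ and
$U'=\pi^2\cdot U=\pair{a_2}{b_1}*\pair{a_4}{b}$. Constraint (sq3) reads
$\pair{a_0}{b_2}*U'\eq U*\pair Wb$, and holds with $W=a_4$.
\end{example}

\begin{theorem}[Undecidability]\label{th:undec}
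If $E$ is sliding, then equivariant $E$-unification is undecidable. This
holds already for problems $\pair\nabla{\{P\cdot s\eq t\}}$ with a fixed
context $\nabla$, where $s$ and $t$ are built from atoms, $\unit$,
pairs, symbols of $\Sigma$ and a fixed finite set of variables, which
they may share.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\mathcal P_q$ is
solvable iff $q\in K$. It remains to bring $\mathcal P_q$ into the
stated form.

Inside the sliding equations, replace each subterm $P\cdot u$ by a new
variable $Y$ and add $P\cdot u\eq Y$. Replace each $P^{-1}\cdot b$ by a
new $Y$ and add $P\cdot Y\eq b$. Next, replace each equation $u\eq v$
that does not contain $P$ by $P\cdot u\eq Y$ and $P\cdot v\eq Y$, with
$Y$ new. All equations now have the form $P\cdot s_i\eq t_i$ with
$s_i,t_i$ free of permutations, and nested pairs combine them into one.
These steps preserve solvability. Neither the variables nor the
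freshness constraints depend on $q$. \qed
\end{proof}

\begin{remark}
In the terms constructed for Lemma~\ref{lem:complete}, an atom required
to be fresh does not occur at all. So Theorem~\ref{th:undec} also holds
if freshness is read syntactically, as in~\cite{ACFN17,UPG04}.
\end{remark}

\begin{remark}\label{rem:disjoint}
Suppose that $s$ and $t$ contain no permutation variables and share no
variables, as when rules are renamed apart. Then the value of $P$ in
$P\cdot s\eq t$ can be absorbed into the values of the variables of $s$.
Only its restriction to the atoms of the problem has to be guessed,
which leaves finitely many ordinary nominal $E$-unification problems.
Theorem~\ref{th:undec} says nothing about this case.
\end{remark}

\section{Classification of standard theories}\label{sec:class}

\begin{corollary}[Undecidable theories]\label{cor:list}
The following theories are sliding, so their equivariant unification
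problems are undecidable.
\begin{enumerate}
\item The theory of any non-trivial variety of monoids, or of any
variety of semigroups that contains a non-trivial monoid.
\item Any consistent theory in which some binary term is a group
operation. This includes exclusive or, Boolean algebras, and all
non-trivial varieties of groups and of rings.
\item The theory of any non-trivial variety of lattices, in the
signature $\{\vee,\wedge\}$.
\item Left commutativity, $x*(y*z)=y*(x*z)$.
\item The union of a sliding theory with a consistent theory over a
disjoint signature.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three items follow from Lemma~\ref{lem:assoc}. For item~1,
take a non-trivial monoid in the variety, and the infinite sequences
over it that equal $1$ almost everywhere. Each such sequence has a
coordinate $1$, so none is a right zero. For item~2, a non-trivial group
has no right zero. For item~3, the variety contains the lattice of
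finite subsets of $\mathbb N$, and we take $\vee$ for $*$.

For item~4, take $\lambda=x*z$, $\rho=x'*z$ and
$w_n=x_1*(\cdots*(x_n*y_1))$. The model is the set of finite subsets of
$\mathbb N$ under union, with $e=y_1=\emptyset$.

For item~5, (S1) is inherited. Let $M$ satisfy (S2), and let $M'$ be a
model of the second theory with at least two elements. For a large
enough infinite set $J$, the powers $M^J$ and $M'^J$ have the same
cardinality. So $M^J$, which satisfies (S2), can be expanded to a model
of the union. \qed
\end{proof}

\begin{theorem}[Axioms for one operator]\label{th:five}
Let $E$ be any subset of
$\{\mathrm A,\mathrm C,\mathrm I,\mathrm U,\mathrm Z\}$, over the
signature consisting of $*$ and the constants that $E$ mentions.
Equivariant $E$-unification is undecidable iff $\mathrm A\in E$ and
$\mathrm Z\notin E$.
\end{theorem}
\begin{proof}
If $\mathrm A\in E$ and $\mathrm Z\notin E$, apply
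Lemma~\ref{lem:assoc} to the finite subsets of $\mathbb N$ under union,
and then Theorem~\ref{th:undec}. In the other cases we check the
hypotheses of Theorem~\ref{th:dec}.

If $\mathrm A\notin E$, orient whichever of I, U and Z belong to $E$
towards their smaller side. The system is convergent, modulo C if
$\mathrm C\in E$. A product of two normal forms is either normal or
reaches its normal form in one step at the root. So $E$ has finite
variants modulo C, and Lemma~\ref{lem:fvp} applies.

If $\mathrm A,\mathrm Z\in E$ and $\mathrm I\notin E$, the word problem
is plainly decidable and case~1 of Lemma~\ref{lem:zero} applies. If
$\mathrm A,\mathrm Z,\mathrm I\in E$, the free algebras are free bands
or free semilattices with the constants adjoined. When finitely
generated they are finite, and their word problem is
decidable~\cite{GR52}. So case~2 applies. \qed
\end{proof}

\begin{remark}
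The effect of a zero is not confined to these axioms. Let $M$ be a
finite monoid with a zero $0\ne1$. Equivariant unification is
undecidable modulo the identities of $(M,*,1)$ by
Corollary~\ref{cor:list}. It is decidable modulo those of $(M,*,1,0)$ by
Lemma~\ref{lem:zero} and Theorem~\ref{th:dec}.
\end{remark}

For a finite set $B$ of Boolean connectives, let $E_B$ be the set of
identities of the algebra $(\{\bot,\top\},B)$, and let $[B]$ be its
clone of term functions. A clone is \emph{unary} if each of its
functions depends on at most one argument. It is \emph{disjunctive} if
each is a constant or a disjunction of variables, and
\emph{conjunctive} in the dual case. We use the following consequence of
Post's classification~\cite{Post41,BCRV03}. A clone that is not unary,
disjunctive or conjunctive contains one of
\[
x\oplus y\oplus z,\qquad \mathit{maj}(x,y,z),\qquad
x\vee(y\wedge z),\qquad x\wedge(y\vee z),
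\]
where $\oplus$ is exclusive or and $\mathit{maj}$ is the majority
function.

\begin{theorem}[Boolean connectives]\label{th:post}
Equivariant $E_B$-unification is decidable iff $[B]$ is unary, or is
disjunctive and contains $\top$, or is conjunctive and contains $\bot$.
\end{theorem}
\begin{proof}
Sets of connectives with the same clone have the same free algebras, and
their problems translate into each other by expanding definitions. So we
may choose convenient generators, and treat one of each pair of dual
cases.

A unary clone is generated by a subset of $\{\neg,\bot,\top\}$, which we
take to contain all constants of the clone. The applicable rules among
$\neg\neg x\to x$, $\neg\bot\to\top$ and $\neg\top\to\bot$ show that
Lemma~\ref{lem:fvp} applies. A disjunctive clone that is not unary is
generated by $\vee$ and its constants. Its theory is ACI, with the unit
$\bot$ and the zero $\top$ when these are present. This case is settled
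by Theorem~\ref{th:five}.

In the remaining cases we show that $E_B$ is sliding, with
$M=\{\bot,\top\}$. It suffices to check (S1) in $M$.

If $x\oplus y\oplus z\in[B]$, use the terms of Lemma~\ref{lem:assoc} for
the associative operation $x*z=x\oplus y_1\oplus z$. Condition (S2)
holds with $y_1=e=\bot$ and $d=\top$.

If $\mathit{maj}\in[B]$, take $k=2$, write
$m(\bar x,z)=\mathit{maj}(x^1,x^2,z)$, and put
\[
\begin{array}{c}
\lambda=m(\bar x',m(\bar x,z)),\qquad \rho=m(\bar x',z),\\[1mm]
w_n=m(\bar x_1,m(\bar x_2,\dots,m(\bar x_n,y_1)\dots)).
\end{array}
\]
If the two components of $\bar x_n$ are equal, both sides of (S1) take
their common value. Otherwise $m(\bar x_n,\cdot)$ is the identity, and
both sides equal $w_n(\bar x_0,\dots,\bar x_{n-1})$. Condition (S2)
holds with $\bar e=(\bot,\top)$ and $\bar d=(\neg z,\neg z)$.

If $x\vee(y\wedge z)\in[B]$, then $[B]$ contains $\vee$, and hence also
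$y_2\vee\mathit{maj}(x^1,x^2,z)$. Use this function for $m$ in the
previous construction. For $y_2=\top$ both sides of (S1) are $\top$, and
for $y_2=\bot$ nothing changes. In (S2), take $y_2=\bot$. \qed
\end{proof}

\begin{example}
Equivariant unification is undecidable for the connectives $\{\vee\}$,
decidable for $\{\vee,\bot,\top\}$, and undecidable again for
$\{\vee,\wedge,\bot,\top\}$.
\end{example}

\section{Conclusions and future work}\label{sec:concl}

Unknown permutations can be added to nominal C-unification without
losing decidability. For A, AC, ACI, exclusive or and every other
sliding theory, one unknown permutation is enough, together with pairs,
freshness and shared variables, to express Diophantine equations. For
these theories, no choice of solved forms with decidable satisfiability
admits a terminating, sound and complete equivariant unification
algorithm.

Three questions remain open. The first is whether
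Theorem~\ref{th:post} extends to a classification of all finite
algebras; bounded non-distributive lattices are a natural test case. The
second is whether $P\cdot s\eq t$ becomes decidable modulo AC or
exclusive or when freshness constraints, binders and swappings are all
absent. The third is to turn the bounded search of
Theorem~\ref{th:dec} into a rule-based procedure that represents all
solutions by fixpoint equations, as is done in~\cite{ACFN17} for given
permutations.

\end{document}
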